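\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\out}{out}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{No canonical solution of a system of inclusion problems\\ is cheaper than the nearest one}
\author{Claude}
\date{Autonomous unpublished manuscript}
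\maketitle

\begin{abstract}
Under an error bound, forward-backward projection methods solve a system of monotone inclusions at a linear rate, but their limit depends on the operators that describe the solution set. Methods of Haugazeau type converge to a point determined by that set alone, but only sublinearly. We prove that no method can have both advantages with a rate independent of the dimension. Let $\kappa$ be the error bound constant, assumed larger than an absolute constant. For \emph{every} rule that assigns to each solution set one of its points, computing that point to accuracy $\varepsilon$ takes $\Omega(\kappa^2/\varepsilon^2)$ oracle calls. The rule may be discontinuous or random, and the method may be randomized and may query anywhere. The corresponding bounds are $\Omega(\kappa/\varepsilon^2)$ for one inclusion, $\Omega(\kappa/\varepsilon)$ for two convex sets with exact projections, and $\Omega(\sqrt\kappa/\varepsilon)$ for convex minimization. The solution nearest to the initial point attains all four bounds, up to absolute constants.
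\end{abstract}

\section{Introduction}
We begin with the notation. The space $\RR^d$ carries its usual inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$, and $s_+:=\max\{s,0\}$. For a nonempty, closed and convex set $X$, we write $P_X$, $N_X$ and $\dist(\cdot,X)$ for its projection, normal cone and distance function. A map $A$ is firmly nonexpansive if $\|A(x)-A(x')\|^2\le\la A(x)-A(x'),x-x'\ra$ for all $x,x'$. Such a map is monotone and $1$-Lipschitz.

Let $\mathbb I:=\{1,\dots,m\}$. Given monotone maps $A_i:\RR^d\to\RR^d$ and maximal monotone operators $B_i:\RR^d\to2^{\RR^d}$, we study the system
\begin{equation}\label{problem}
\text{find } x\in\RR^d\ \text{ such that }\ 0\in(A_i+B_i)(x)\ \text{ for all } i\in\mathbb I,
\end{equation}
with solution set $S^*\neq\emptyset$. It includes common solutions of variational inequalities \cite{cgrs}, common fixed points, convex feasibility and convex minimization.

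D\'iaz Mill\'an \cite{dm} solves \eqref{problem} by separating the iterate from $S^*$ with a forward-backward step and then projecting. Two of his three variants are Fej\'er monotone and converge to an unspecified solution. The third uses the projection step of Haugazeau \cite{haug,ss} and converges to $P_{S^*}(x^0)$. This limit is \emph{canonical}: it does not change if the operators are replaced by others with the same solution set. The same two kinds of method are found throughout the splitting literature; see \cite{bc}, and \cite{mr} for a recent example. Under an error bound the first kind converges linearly \cite{bnp}, while the known rate for the second is $O(1/\sqrt k)$ \cite{pang}.

One might suspect that the nearest point is simply a poor target, and that some other canonical solution can be computed at a linear rate. We show that there is no such solution. Table~\ref{tab} gives the least worst-case error that can be reached with $N$ oracle calls when \emph{both the method and the rule that selects the solution} are chosen freely. In each line the nearest point is an optimal choice. The precise statement is Theorem~\ref{main}.

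\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Class & Problem & Optimal error $\varepsilon_N$ & Calls for error $\varepsilon$\\
\midrule
$\cS_m(\kappa)$, $m\ge2$ & system of inclusions & $\min\{1,\kappa/\sqrt N\}$ & $\kappa^2/\varepsilon^2$\\
$\cS_1(\kappa)$ & one inclusion & $\min\{1,\sqrt{\kappa/N}\}$ & $\kappa/\varepsilon^2$\\
$\cF(\kappa)$ & feasibility for two sets & $\min\{1,\kappa/N\}$ & $\kappa/\varepsilon$\\
$\cM(\kappa)$ & convex minimization & $\min\{1,\sqrt\kappa/N\}$ & $\sqrt\kappa/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{The cost of the cheapest canonical solution, up to absolute constants.}\label{tab}
\end{table}

The earlier lower bounds known to us concern a prescribed target. The closest is due to Pang \cite[Section 6]{pang}. He shows that his rate is optimal for a strongly convex objective, in a model where the constraints are taken into account one at a time. Zhang, Chen, Xu and Zhang \cite{zhang} show that zero-respecting methods cannot approximate the optimal value of a general simple bilevel problem, when no error bound is assumed. Ahn et al.\ \cite{ahn} study how far two runs on one problem can drift apart under inexact oracles. Our oracles are exact, and it is the description of the solution set that varies. The requirement that an output depend only on the solution set has appeared in cryptography \cite{bmnw}, and is related to pseudo-deterministic computation \cite{gg}. We know of no previous oracle lower bound for \eqref{problem} that covers all selection rules.

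When the target is free, it is not enough to hide one particular solution, since the rule may choose an easy one. Instead we construct a sequence of problems in which two kinds of step alternate. One changes the operators and keeps the solution set. The other changes the solution set and, with high probability, keeps every answer that the method receives. A method for a canonical solution can hardly move its output in either step. Yet after $O(1/\varepsilon_N)$ steps the solution set has moved to the opposite side of the initial point.

Section~\ref{prelim} fixes the model. Sections~\ref{algs} and~\ref{conv} obtain the upper bounds from known methods. The lower bounds, which are the contribution of this paper, are proved in Section~\ref{lower}.

\section{Preliminaries}\label{prelim}
We use the following standard facts from \cite{bc}. The resolvent of a maximal monotone operator is defined everywhere and is firmly nonexpansive. A maximal monotone operator that is strongly monotone has exactly one zero. If $X$ is nonempty, closed and convex, then
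\begin{equation}\label{proj}
\la x-P_X(x),z-P_X(x)\ra\le0\qquad\text{for all } z\in X,
\end{equation}
and $\frac12\dist^2(\cdot,X)$ is convex with $1$-Lipschitz gradient $I-P_X$.

For problem \eqref{problem}, define the forward-backward maps and their residuals by
\[
J_i(x):=(I+\tfrac12B_i)^{-1}\big(x-\tfrac12A_i(x)\big),\qquad r_i(x):=2\|x-J_i(x)\|.
\]
Thus $r_i=\|A_i\|$ when $B_i=0$, and $r_i=2\dist(\cdot,X_i)$ when $A_i=0$ and $B_i=N_{X_i}$. By translation and scaling, we take $x^0=0$ and normalize both the Lipschitz constant and the initial distance.

\begin{definition}
For $\kappa\ge1$, the class $\cS_m(\kappa)$ consists of the problems \eqref{problem}, in any finite dimension, in which each $A_i$ is $1$-Lipschitz, $\dist(0,S^*)\le1$, and
\begin{equation}\label{eb}
\dist(x,S^*)\le\kappa\max_{i\in\mathbb I}r_i(x)\qquad\text{for all } x .
\end{equation}
The class $\cF(\kappa)\subset\cS_2(\kappa)$ is defined by $A_i=0$ and $B_i=N_{X_i}$, with $X_1,X_2$ closed and convex. The class $\cM(\kappa)\subset\cS_1(\kappa)$ is defined by $A_1=\nabla\varphi$ and $B_1=\partial\chi$, with $\varphi$ convex and $\chi$ proper, convex and lower semicontinuous.
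\end{definition}

\begin{definition}
A \emph{call} at a point $x$ with a step $\beta>0$ returns $A_i(x)$, $(I+\beta B_i)^{-1}(x)$ and $J_i(x)$ for all $i\in\mathbb I$. In $\cM(\kappa)$ it also returns $\varphi(x)$. An \emph{$N$-call method} makes $N$ calls on a problem $\cP$ and returns a point $\out(\cP)$. Its queries and its output are arbitrary Borel functions of the previous answers and of a random seed. It may know the dimension, $N$ and $\kappa$.
\end{definition}

For random vectors or probability measures, $\cW$ denotes the Wasserstein distance between their laws, that is, the infimum of $\EE\|Y-Y'\|$ over all couplings $(Y,Y')$.

\begin{definition}
A \emph{selection rule} assigns to each nonempty, closed and convex set $S$ a probability measure $\pi_S$ on $S$. No regularity in $S$ is required. The error of a method on $\cP$, relative to the rule, is $\cW(\out(\cP),\pi_{S^*})$.
\end{definition}

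If the rule picks a single point $s(S)\in S$, the error is just $\EE\|\out(\cP)-s(S^*)\|$. Examples are the minimizer over $S$ of any strongly convex function, Bregman projections, and the limits of viscosity methods. Our hard problems have compact solution sets, so the lower bounds also cover the Chebyshev center, the centroid, the lexicographic minimum and the uniform distribution.

We finish with two elementary facts. From now on, $x^*:=P_{S^*}(0)$.

\begin{lemma}\label{near}
If $\|x^*\|\le1$ and $\la x,x^*-x\ra\ge0$, then
$\|x-x^*\|^2\le\|x^*\|^2-\|x\|^2\le2\dist(x,S^*)$.
\end{lemma}
\begin{proof}
Expanding $\|x+(x^*-x)\|^2$ gives the first inequality. In particular $\|x\|\le\|x^*\|\le1$. The second inequality follows from $\|x^*\|-\|x\|\le\dist(x,S^*)$.
\end{proof}

\begin{lemma}\label{reduce}
Given a problem in $\cF(\kappa)$, put $\varphi:=\frac14\sum_{i=1}^2\dist^2(\cdot,X_i)$ and $\chi:=0$. This defines a problem in $\cM(16\kappa^2)$ with the same solution set. A call to it can be answered with one call to the original problem.
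\end{lemma}
\begin{proof}
The gradient $\nabla\varphi=\frac12\sum_i(I-P_{X_i})$ is $1$-Lipschitz, and the two projections of $x$ determine $\varphi(x)$ and $\nabla\varphi(x)$. The minimizers of $\varphi$ form $X_1\cap X_2$. By convexity and \eqref{eb},
\[
\|\nabla\varphi(x)\|\dist(x,S^*)\ge\varphi(x)\ge\tfrac1{16}\max_ir_i(x)^2\ge\frac{\dist^2(x,S^*)}{16\kappa^2}.\qedhere
\]
\end{proof}

\section{The Algorithms}\label{algs}
The first scheme combines Tseng's separating halfspace \cite{tseng} with the two kinds of projection step used in \cite{dm}.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Conceptual Algorithm A.} Start from $x^0=0$.

\textbf{Step 1.} Given $x^k$, choose $i\in\mathbb I$ that maximizes $r_i(x^k)$, and set
\[
\bar x^k:=J_i(x^k),\qquad u^k:=2(x^k-\bar x^k)-A_i(x^k)+A_i(\bar x^k).
\]
\textbf{Step 2.} With $H_k:=\{z:\la u^k,z-\bar x^k\ra\le0\}$ and $W_k:=\{z:\la x^k,z-x^k\ra\ge0\}$, set
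\[
x^{k+1}:=P_{H_k}(x^k)\quad\textbf{(Variant F)}\qquad\text{or}\qquad
x^{k+1}:=P_{H_k\cap W_k}(0)\quad\textbf{(Variant H)}.
\]
\end{minipage}}\end{center}

Each iteration takes two calls. For $m=1$ we also use Tikhonov regularization with warm starts. Write $x_\mu$ for the zero of $A_1+B_1+\mu I$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Conceptual Algorithm T.} Start from $z^0=0$. For $s=1,2,\dots$, put $\mu=4^{-s}$ and compute a point $z^s$ with $\|z^s-x_\mu\|\le\frac14\|z^{s-1}-x_\mu\|$.
\end{minipage}}\end{center}

\section{Convergence Analysis}\label{conv}
The arguments in this section are standard. We include them to record the dependence on $\kappa$.

\subsection{Convergence analysis of Algorithm A}
Item (ii) below follows the argument of Pang \cite[Theorem 4.8]{pang}.

\begin{proposition}\label{upA}
Consider a problem in $\cS_m(\kappa)$.
\begin{enumerate}
\item Variant F converges to some $x^\infty\in S^*$, and $\|x^k-x^\infty\|\le2\exp\big(-k/(72\kappa^2)\big)$.
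\item Variant H is well defined, and $\|x^k-x^*\|\le12\kappa/\sqrt k$ for $k\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $u^k\in(A_i+B_i)(\bar x^k)$, monotonicity gives $S^*\subset H_k$. Moreover, $\la u^k,x^k-\bar x^k\ra\ge\|x^k-\bar x^k\|^2$ and $\|u^k\|\le3\|x^k-\bar x^k\|$. Hence
\begin{equation}\label{depth}
\dist(x^k,H_k)\ge\frac{r_i(x^k)}6\ge\frac{\dist(x^k,S^*)}{6\kappa}.
\end{equation}

(i) By \eqref{proj} and \eqref{depth}, $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\dist^2(x^k,S^*)/(36\kappa^2)$ for all $z\in S^*$. Therefore $\dist(x^k,S^*)\le\exp(-k/(72\kappa^2))$, and $\|x^j-x^k\|\le2\dist(x^k,S^*)$ for $j\ge k$.

(ii) Induction and \eqref{proj} give $S^*\subset H_k\cap W_k$. Let $D_k:=\|x^*\|^2-\|x^k\|^2$. Lemma~\ref{near} yields $\|x^k-x^*\|^2\le D_k\le2\dist(x^k,S^*)$. Since $x^{k+1}\in H_k\cap W_k$,
\[
D_{k+1}\le D_k-\|x^{k+1}-x^k\|^2\le D_k-\frac{D_k^2}{144\kappa^2}.
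\]
So $1/D_k$ increases by at least $1/(144\kappa^2)$ per step as long as $D_k>0$, and $D_k\le144\kappa^2/k$.
\end{proof}

\subsection{Convergence analysis of Algorithm T}
\begin{proposition}\label{upT}
On $\cS_1(\kappa)$ we have $\|z^s-x^*\|\le3\sqrt{2\kappa}\,2^{-s}$. The point $z^s$ can be computed with $O(4^s)$ calls on $\cS_1(\kappa)$, and with $O(2^s)$ calls on $\cM(\kappa)$.
\end{proposition}
\begin{proof}
We have $-\mu x_\mu\in(A_1+B_1)(x_\mu)$. Monotonicity gives $\la x_\mu,x^*-x_\mu\ra\ge0$, and nonexpansiveness of the resolvent gives $r_1(x_\mu)\le\mu\|x_\mu\|\le\mu$. By Lemma~\ref{near} and \eqref{eb}, $\|x_\mu-x^*\|^2\le2\kappa\mu$. With $e_s:=\sqrt{2\kappa}\,2^{-s}$ we obtain
\[
\|z^s-x^*\|\le\tfrac14\big(\|z^{s-1}-x^*\|+e_s\big)+e_s,
\]
and the first assertion follows by induction.

To carry out a stage, put $\tilde A:=A_1+\mu I$, which is $2$-Lipschitz, and repeat Tseng's step
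\[
y=(I+\tfrac14B_1)^{-1}\big(x-\tfrac14\tilde A(x)\big),\qquad x^+=y-\tfrac14\big(\tilde A(y)-\tilde A(x)\big).
\]
Here $4(x-x^+)\in(\tilde A+B_1)(y)$ and $\|x^+-y\|\le\frac12\|x-y\|$. Thus
\begin{align*}
\|x^+-x_\mu\|^2-\|x-x_\mu\|^2&=\|x^+-y\|^2-\|x-y\|^2-2\la x-x^+,y-x_\mu\ra\\
&\le-\tfrac34\|x-y\|^2-\tfrac\mu2\|y-x_\mu\|^2\le-\tfrac\mu4\|x-x_\mu\|^2,
\end{align*}
so $O(1/\mu)$ steps suffice. On $\cM(\kappa)$, use instead the accelerated proximal gradient method. After $k$ steps from $x$, its objective error for $\varphi+\frac\mu2\|\cdot\|^2+\chi$ is at most $4\|x-x_\mu\|^2/(k+1)^2$; see \cite[Theorem 10.34]{beck}. By strong convexity, $O(1/\sqrt\mu)$ steps suffice. Summing over the stages completes the proof.
\end{proof}

\section{Lower Bound Analysis}\label{lower}
We first construct convex sets $C_0,C_1,\dots$ that travel around the origin. The part of $C_l$ that a method can explore will lie in both $C_{l-1}$ and $C_{l+1}$. We then construct problems that conceal any change made to the rest of $C_l$.

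Several ingredients are classical. The two functions $f$ below are versions of the chains of Nemirovski and Yudin \cite{ny} and of Nesterov \cite{nes}, and the first gives a polyhedron like that of \cite[Section 6]{pang}. The division of a chain into odd and even links, with small flat regions and a random rotation, follows Woodworth and Srebro \cite{ws}. The running maximum in Section~\ref{sec-op} is the discrete Skorokhod reflection \cite{sko}, and the product space in Section~\ref{sec-feas} is Pierra's \cite{pierra}.

\subsection{Analysis of the solution sets}
Fix $N\ge1$ and $\sigma\ge1$. The construction has two types, with parameters
\begin{align*}
\text{Type I:}&\quad n:=\max\{N+1,\lceil256\sigma^2\rceil\},&\rho&:=\sigma/\sqrt n,\\
\text{Type II:}&\quad n:=\max\{N+1,\lceil8\sigma\rceil\},&\rho&:=\sigma/(2n).
\end{align*}
In both, $1/(2n)\le\rho\le1/16$. Put
\[
a:=\frac{\rho}{32\sqrt n},\qquad\eta:=\frac a{8n},\qquad\gamma:=\sqrt{1-na^2},\qquad
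\Lambda:=\Big\lceil\frac{32\pi}\rho\Big\rceil,\qquad\theta:=\frac\pi\Lambda .
\]
Then $\theta\le\rho/32$ and $\eta\le\rho^2/128$. Define a convex function $f:\RR^n\to\RR$ by
\begin{align*}
\text{Type I:}&\quad f(y):=\sigma\max_{1\le j\le n}(a-y_j-2j\eta),\\
\text{Type II:}&\quad f:=\max\{f_1,f_2\},\qquad
f_i(y):=\sigma\Big(\sum_{\substack{1\le j\le n\\ j\equiv i\ (\mathrm{mod}\ 2)}}(y_{j-1}-y_j-2\eta)_+^2\Big)^{1/2},
\end{align*}
where $y_0$ stands for the constant $a$.

\begin{lemma}\label{f}
In both types the following hold.
\begin{enumerate}
\item $f(y)\ge\rho\sqrt n\,(\frac34a-y_j)$ for all $y$ and $1\le j\le n$. Consequently $f(y)\ge-\frac{\rho}{\sqrt n}\sum_{j=1}^ny_j$.
\item If $t\ge1$ and $|y_j-ta|\le\eta$ for $1\le j\le n$, then $f(y)\le0$.
\item $f(\hat y)\le1$, where $\hat y_j:=a(1-j/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Note that $2j\eta\le a/4$. This settles Type I. In Type II, the Cauchy--Schwarz inequality gives
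\[
a-y_j-2j\eta\le\sum_{h=1}^n(y_{h-1}-y_h-2\eta)_+\le\frac{\sqrt{2n}}{\sigma}f(y)\le\frac{f(y)}{\rho\sqrt n}.
\]
The consequence follows by averaging over $j$.

(ii) All the numbers $a-y_j-2j\eta$ and $y_{j-1}-y_j-2\eta$ are nonpositive.

(iii) We have $f(\hat y)\le\sigma a=\rho^2/32$ in Type I, and $f(\hat y)\le\sigma a/\sqrt n=\rho^2/16$ in Type II.
\end{proof}

Let $q:=2n+2$, and fix an integer
\begin{equation}\label{dim}
d\ge q+1024\,\Lambda Nq/\eta^2 .
\end{equation}
Regard $\RR^q=\RR^2\times\RR^n\times\RR^n$ as a subspace of $\RR^d$, and write $x^\perp$ for the component of $x\in\RR^d$ orthogonal to it. For each integer $l$, let $w_l:=(\cos l\theta,\sin l\theta)$ in the factor $\RR^2$. Let $b^l_1,\dots,b^l_n$ be the coordinate vectors of the first copy of $\RR^n$ if $l$ is even, and of the second copy if $l$ is odd. Set
\[
b^l_0:=\gamma w_l+a\sum_{j=1}^nb^{l+1}_j .
\]
The vectors $b_0^l,\dots,b_n^l$ are orthonormal. Complete them to an orthonormal basis $b^l_0,\dots,b^l_{q-1}$ of $\RR^q$, and let $\Pi^l_k$ be the projection onto the span of $\{b^l_j:j>k\}$. In the coordinates
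\[
t=\la b^l_0,x\ra,\qquad y=\big(\la b^l_j,x\ra\big)_{j=1}^n,
\]
define
\[
\psi_l(x):=\max\{1+f(y)-t,\ \|x\|-4\},\qquad C_l:=\{x:\psi_l(x)\le0\},\qquad Z_l:=\{x:\|\Pi^l_{n-1}x\|\le\eta\}.
\]

The next proposition is the central step. A point of $C_l\cap Z_l$ has not reached the end of the chain, and this forces $t$ to exceed $1$ by an amount of order $\rho^2$. For the neighboring sets, the vector $b_0^l$ itself completes the chain. The excess then pays for a rotation through an angle of order $\rho$.

\begin{proposition}\label{geom}
For every $l$:
\begin{enumerate}
\item $C_l\cap Z_l\subset C_{l-1}\cap C_{l+1}$;
\item $\la w_l,x\ra\ge\frac12$ for all $x\in C_l$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Write $x\in C_l\cap Z_l$ as $x=tb^l_0+\sum_{j=1}^ny_jb^l_j+\xi+x^\perp$, with $\xi=\Pi^l_nx$. Then $|y_n|\le\eta\le a/8$ and $\|\xi\|\le\eta$. Since $a\sqrt n=\rho/32$, Lemma~\ref{f}(i) gives
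\[
f(y)\ge\frac{\rho\sqrt n\,a}2=\frac{\rho^2}{64},\qquad a\sum_{j=1}^ny_j\ge-\frac{f(y)}{32}.
\]
In particular, $1<1+f(y)\le t\le4$. Let $l'=l\pm1$, and let $(t',y')$ be the coordinates of $x$ for the index $l'$. The definition of the bases gives
\[
y'_j=ta+\la b^{l'}_j,\xi\ra,\qquad t'=t\gamma^2\cos\theta+a\sum_{j=1}^ny_j+\la b^{l'}_0,\xi\ra .
\]
By Lemma~\ref{f}(ii), $f(y')\le0$. Also $t(1-\gamma^2\cos\theta)\le4(na^2+\theta^2/2)\le6\rho^2/1024$. Therefore
\[
t'\ge1+\frac{31}{32}f(y)-\frac{6\rho^2}{1024}-\eta\ge1+\frac{\rho^2}{1024}\Big(\frac{31}2-6-8\Big)>1 .
\]
Hence $1+f(y')-t'<0$, and $x\in C_{l'}$.

(ii) By Lemma~\ref{f}(i), $t\ge1+f(y)\ge1-\rho\|y\|\ge\frac34$. Thus $\gamma\la w_l,x\ra\ge t-a\sqrt n\,\|x\|\ge\frac12$, and $0<\gamma\le1$.
\end{proof}

Call a closed convex set $S$ \emph{$l$-admissible} if $C_l\cap Z_l\subset S\subset C_l$. By Proposition~\ref{geom}(i),
\begin{equation}\label{Sl}
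S_l:=C_l\cap C_{l+1}\quad\text{is both $l$-admissible and $(l+1)$-admissible.}
\end{equation}

\begin{lemma}\label{slater}
If $S$ is $l$-admissible, then $S\ne\emptyset$ and $\dist(x,S)\le15\,\psi_l(x)_+$ for all $x\in Z_l$.
\end{lemma}
\begin{proof}
The point $\hat x:=3b^l_0+\sum_j\hat y_jb^l_j$ lies in $Z_l$ and has norm at most $\frac72$. By Lemma~\ref{f}(iii), $\psi_l(\hat x)\le-\frac12$, so $\hat x\in S$. Let $x\in Z_l$ and $s:=\psi_l(x)_+$. By convexity, the point $x+\frac{s}{s+1/2}(\hat x-x)$ belongs to $C_l\cap Z_l\subset S$. Since $\|x\|\le s+4$, its distance from $x$ is at most $s(s+\frac{15}2)/(s+\frac12)\le15s$.
\end{proof}

In the next two subsections we fix $l$ and an $l$-admissible set $S$, and we omit the index $l$. For $0\le k<N$, call a vector $x\in\RR^d$ \emph{$k$-blind} if
\[
\|\Pi_kx\|\le\frac\eta8\,\|x^\perp\| .
\]
We write $\Omega$ for the closed ball of radius $4$ about the origin.

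\subsection{Analysis of inclusions and systems}\label{sec-op}
Here we use Type I. Consider the following convex functions, in this order:
\[
z_0:=4\dist(\cdot,\Omega),\qquad z_j:=\frac{1-t}\sigma+a-y_j-2j\eta\quad(1\le j\le n),\qquad z_{n+1}:=\frac{\dist(\cdot,S)}{15\sigma}.
\]
All of them are nonpositive on $S$. Our operator reports a function only when it exceeds all the preceding ones. Define
\[
M_{-1}:=0,\qquad M_j:=\max\{z_0,\dots,z_j\},\qquad p_j:=M_j-M_{j-1},\qquad M:=M_{n+1}.
\]
Then $0\le p_j\le(z_j)_+$, $p_jz_j=p_jM_j$ and $\sum_jp_j=M$. Let $u_0(x)$ and $u_{n+1}(x)$ be the unit vectors along $x-P_\Omega(x)$ and $x-P_S(x)$, taken to be zero on $\Omega$ and on $S$ respectively. Set $F(x):=\sum_{j:\,p_j(x)>0}p_j(x)\nabla z_j(x)$, that is,
\begin{equation}\label{F}
F=4p_0u_0+\frac{p_{n+1}u_{n+1}}{15\sigma}-\sum_{j=1}^np_jb_j-\frac{M-p_0-p_{n+1}}\sigma\,b_0 .
\end{equation}
For two points $x,x'$, a prime denotes the value of a function at $x'$, and $\Delta$ denotes its value at $x$ minus its value at $x'$.

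\begin{lemma}\label{coco}
Let $E:=\la\Delta F,x-x'\ra$. Then $(\Delta M)^2\le2E$ and $\|\Delta F\|^2\le62E$.
\end{lemma}
\begin{proof}
Since $p_jz_j=p_jM_j$ and $z_j'\le M_j'$, we have $p_j\Delta z_j\ge p_j\Delta M_j$. Add the same inequality with $x$ and $x'$ exchanged, and sum over $j$. As $\Delta M_j=\sum_{h\le j}\Delta p_h$, this gives
\begin{equation}\label{sk}
\sum_j\Delta p_j\Delta z_j\ge\sum_j\Delta p_j\Delta M_j=\frac12\sum_j(\Delta p_j)^2+\frac12(\Delta M)^2 .
\end{equation}
For $1\le j\le n$ the function $z_j$ is affine, so $\la\nabla z_j,x-x'\ra=\Delta z_j$. For $j\in\{0,n+1\}$ it is a positive multiple of a distance function. If $p_j>0$, then \eqref{proj} gives
\[
\la\nabla z_j(x),x-x'\ra\ge z_j-z'_j\la u_j,u'_j\ra=\Delta z_j+\tfrac12z_j'\|\Delta u_j\|^2\ge\Delta z_j+\tfrac12p'_j\|\Delta u_j\|^2 .
\]
Multiply these relations by $p_j$, add their counterparts with $x$ and $x'$ exchanged, and sum. We obtain
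\[
E\ge\sum_j\Delta p_j\Delta z_j+\sum_{j\in\{0,n+1\}}p_jp'_j\|\Delta u_j\|^2 .
\]
For these two indices, $\|\Delta(p_ju_j)\|^2=(\Delta p_j)^2+p_jp_j'\|\Delta u_j\|^2$. Together with \eqref{sk}, this yields
\[
2E\ge\|\Delta(p_0u_0)\|^2+\|\Delta(p_{n+1}u_{n+1})\|^2+\sum_{j=1}^n(\Delta p_j)^2+(\Delta M)^2 ,
\]
which contains the first assertion. By \eqref{F} and $\sigma\ge1$,
\[
\|\Delta F\|\le5\|\Delta(p_0u_0)\|+2\|\Delta(p_{n+1}u_{n+1})\|+\Big(\sum_{j=1}^n(\Delta p_j)^2\Big)^{1/2}+|\Delta M| .
\]
The Cauchy--Schwarz inequality now gives $\|\Delta F\|^2\le31\cdot2E$.
\end{proof}

\begin{proposition}\label{ops}
Take $B_i=0$ for all $i$.
\begin{enumerate}
\item The map $A_1:=F/62$ is firmly nonexpansive. Its set of zeros is $S$, and \eqref{eb} holds with $\kappa=27900\sigma^2$.
\item For $m\ge2$, the maps $A_i(x,\zeta):=\frac1{264}\big(F(x),\ \zeta+(-1)^iM(x)\big)$ on $\RR^d\times\RR$ are firmly nonexpansive. Their set of common zeros is $S\times\{0\}$, and \eqref{eb} holds with $\kappa=3960\sigma$.
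\item If $x$ is $k$-blind, then $p_j(x)=0$ for all $j>k+1$. Hence, in (i) and (ii), the answer at $x$ or $(x,\zeta)$ is given by a formula that involves only the query and $b_0,\dots,b_{k+1}$, and does not involve $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both $F$ and $M$ vanish on $S$, and $M\ge\dist(\cdot,S)/(15\sigma)$ everywhere.

(i) Firm nonexpansiveness is Lemma~\ref{coco}. The same lemma with $x'=P_S(x)$ gives $M(x)^2\le2\|F(x)\|\dist(x,S)$. Thus $\dist(x,S)\le450\sigma^2\|F(x)\|$.

(ii) Let $G:=264A_i$. We have $|\Delta\zeta\,\Delta M|\le\frac23(\Delta\zeta)^2+\frac38(\Delta M)^2$. So Lemma~\ref{coco} gives
\[
\la\Delta G,(x-x',\Delta\zeta)\ra\ge\tfrac14E+\tfrac13(\Delta\zeta)^2,\qquad\|\Delta G\|^2\le66E+2(\Delta\zeta)^2 ,
\]
and $A_i$ is firmly nonexpansive. Moreover,
\[
264\max_i\|A_i(x,\zeta)\|\ge|\zeta|+M(x)\ge\frac{\dist\big((x,\zeta),S\times\{0\}\big)}{15\sigma}.
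\]

(iii) Suppose first that $\|x\|>8$. Then $z_0>2\|x\|$, while $z_j\le2+\sqrt2\,\|x\|$ for $1\le j\le n$ and $z_{n+1}\le(\|x\|+4)/15$. So $p_j=0$ for all $j\ge1$.

Now let $\|x\|\le8$. Then $\|\Pi_kx\|\le\eta$. Hence $x\in Z$, and $|y_j|\le\eta$ for $j>k$. For $k+1<j\le n$ we get $z_j-z_{k+1}\le y_{k+1}-y_j-2\eta\le0$. By Lemma~\ref{slater}, it follows that
\[
M_{k+1}=M_n=\max\Big\{4\dist(x,\Omega),\ \frac{1+f(y)-t}{\sigma}\Big\}\ge\frac{\psi(x)_+}\sigma\ge z_{n+1}.
\]

In both cases, $F(x)$ and $M(x)$ can be computed from the shortened list $z_0,\dots,z_{k+1}$.
\end{proof}

\subsection{Analysis of feasibility problems}\label{sec-feas}
Here we use Type II. Let $K_i:=\{x\in\Omega:1+f_i(y)-t\le0\}$ for $i=1,2$, so that $C=K_1\cap K_2$. In $\RR^d\times\RR^d$, put $\hat S:=\{(x,x):x\in S\}$ and
\[
X_1:=\conv\Big(\hat S\cup\big((K_1\cap Z)\times(K_2\cap Z)\big)\Big),\qquad X_2:=\{(x,x):x\in\RR^d\}.
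\]
The set $X_1$ is the convex hull of two nonempty, compact and convex sets. So it is compact, and it is contained in $K_1\times K_2$.

\begin{proposition}\label{feas}
The feasibility problem for $X_1,X_2$ has the following properties.
\begin{enumerate}
\item Its solution set is $\hat S$, and \eqref{eb} holds with $\kappa=100\sigma$.
\item If $x_1$ and $x_2$ are $k$-blind, then the answer at $(x_1,x_2)$ is given by a formula that involves only the query and $b_0,\dots,b_{k+1}$, and does not involve $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $v=(v_1,v_2)$ with $v_i\in K_i\cap Z$. The function $x\mapsto1+f_2(y)-t$ is $3\sigma$-Lipschitz and is nonpositive at $v_2$. Hence $\psi(v_1)\le3\sigma\|v_1-v_2\|$. Lemma~\ref{slater} gives
\[
\dist(v,\hat S)\le\|v_1-v_2\|+\sqrt2\dist(v_1,S)\le65\sigma\|v_1-v_2\|\le92\sigma\dist(v,X_2).
\]
Every $p\in X_1$ has the form $\lambda v+(1-\lambda)s$, with $v$ as above, $s\in\hat S$ and $\lambda\in[0,1]$. By convexity, $\dist(p,\hat S)\le\lambda\dist(v,\hat S)$. Since $X_2$ is a subspace containing $s$, we also have $\dist(p,X_2)=\lambda\dist(v,X_2)$. Therefore
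\[
\dist(p,\hat S)\le92\sigma\dist(p,X_2)\qquad\text{for all }p\in X_1,
\]
and in particular $X_1\cap X_2=\hat S$. For an arbitrary point $z$, take $p=P_{X_1}(z)$ and $d_i:=\dist(z,X_i)$. Then
\[
\dist(z,\hat S)\le d_1+92\sigma(d_1+d_2)\le100\sigma\max\{2d_1,2d_2\}.
\]

(ii) Let $K_i^k\supset K_i$ be obtained by discarding from $f_i$ all terms with $j>k+1$. This set depends only on $b_0,\dots,b_{k+1}$. We claim that $v_i:=P_{K_i^k}(x_i)$ lies in $K_i\cap Z$.

Let $L$ be the span of $b_0$ and of those $b_j$ whose coordinates occur in the retained terms. Every orthogonal map that fixes $L$ pointwise preserves $K^k_i$. If it also fixes $x_i$, then it fixes $v_i$. Applying this to the reflection in $L+\RR x_i$, we find that
\[
P_{L^\perp}(v_i)=\lambda P_{L^\perp}(x_i)\qquad\text{for some }\lambda\in\RR .
\]
Since $v_i\in\Omega$, we have $|\lambda|\,\|x_i^\perp\|\le4$. Thus the coordinates of $v_i$ along the vectors $b_j\notin L$ with $j>k$ have Euclidean norm at most $|\lambda|\,\|\Pi_kx_i\|\le\eta/2$.

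These vectors include all $b_j$ with $j\ge n$, because $k+1\le N<n$. So $v_i\in Z$. They also include $b_{j-1}$ and $b_j$ for each discarded term $j$, because $j-1>k$ and the pairs $\{j-1,j\}$ with $j$ of a given parity are disjoint. So every discarded term vanishes at $v_i$, and $v_i\in K_i$. This proves the claim.

Now $(v_1,v_2)$ is the projection of $(x_1,x_2)$ onto $K_1^k\times K_2^k\supset X_1$, and it belongs to $X_1$. Hence it equals $P_{X_1}(x_1,x_2)$. The projection onto $X_2$ depends only on the query.
\end{proof}

\subsection{Analysis of arbitrary selection rules}
Fix one of the three constructions in Propositions~\ref{ops}(i), \ref{ops}(ii) and~\ref{feas}. Let $U$ be a uniformly distributed orthogonal matrix of order $d$, independent of the seed of the method. Carry out the whole construction with $Uw_l$ and $Ub^l_j$ in place of $w_l$ and $b^l_j$. All the preceding statements remain valid. In view of \eqref{Sl}, we can define
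\[
\cP^+_l:=\text{the problem built from $l$ and }S_l,\qquad
\cP^-_l:=\text{the problem built from $l$ and }S_{l-1}.
\]
The problems $\cP_l^+$ and $\cP^-_{l+1}$ have the same solution set. We show next that a method cannot tell $\cP_l^-$ from $\cP_l^+$.

\begin{lemma}\label{same}
Fix $l$, and run an $N$-call method on $\cP^-_l$ and $\cP^+_l$ with the same seed. The two outputs coincide with probability at least $1-1/(2\Lambda)$.
\end{lemma}
\begin{proof}
Write $\tilde b_j:=Ub^l_j$. Consider a simulated run in which call number $k$, for $0\le k<N$, is answered by the formula of Proposition~\ref{ops}(iii) or~\ref{feas}(ii), whether or not the query is blind. In this run, query $k$ is a function of the seed and of $\tilde b_0,\dots,\tilde b_k$. Condition on these data.

Let $x$ be one of the at most two vectors of $\RR^d$ in query $k$, and let $x'$ be its component orthogonal to $\tilde b_0,\dots,\tilde b_k$. Each $\tilde b_j$ with $j>k$ is uniformly distributed on the unit sphere of a subspace of dimension $d-k-1\ge d-q$. So the conditional expectation of $\|\Pi_kx\|^2$ is at most $q\|x'\|^2/(d-q)$.

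Since $\|x'\|^2=\|\Pi_kx\|^2+\|x^\perp\|^2$, the vector $x$ is $k$-blind whenever $\|\Pi_kx\|\le\eta\|x'\|/16$. By Markov's inequality, a union bound and \eqref{dim}, the probability that this fails for some $k$ and some $x$ is at most
\[
2N\cdot\frac{256\,q}{\eta^2(d-q)}\le\frac1{2\Lambda}.
\]
Outside this event, induction on $k$ shows that both true runs coincide with the simulated run.
\end{proof}

We can now prove the lower bound, in a form that mentions no selection rule. Put $\kappa_0:=160000$, and let $\varepsilon_N$ be as in Table~\ref{tab}.

\begin{theorem}\label{two}
There is an absolute constant $c_0>0$ with the following property. Consider any class in Table~\ref{tab}, with $\kappa\ge\kappa_0$ and $N\ge1$. Suppose that an $N$-call method satisfies $\EE\dist(\out(\cP),S^*)\le\frac1{48}$ for every problem $\cP$ of the class. Then the class contains two problems $\cP,\cP'$ with the same solution set such that
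\[
\cW\big(\out(\cP),\out(\cP')\big)\ge c_0\,\varepsilon_N .
\]
\end{theorem}
\begin{proof}
For $\cS_1(\kappa)$ take Type I with $\sigma=\sqrt{\kappa/27900}$. For $\cS_m(\kappa)$ with $m\ge2$ take Type I with $\sigma=\kappa/3960$. For $\cF(\kappa)$ take Type II with $\sigma=\kappa/100$; this case needs only $\kappa\ge100$. The choice of $n$ gives $\rho\ge\min\{\sigma/\sqrt{2N},1/17\}$ in Type I, and $\rho\ge\min\{\sigma/(4N),1/18\}$ in Type II. In each case $\rho$ is at least an absolute multiple of $\varepsilon_N$.

The problems $\cP^\pm_l$ meet all the conditions of their class, except that their solutions are only known to have norm at most $6$. Replacing each operator $T$ by $\frac16T(6\,\cdot)$ divides the solution set by $6$ and preserves the other conditions. So we may apply the method to $\cP_l^\pm$ through this change of scale, which multiplies all distances by $6$. In particular, the expected distance from its output to the solution set is at most $\frac18$.

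Let $\omega$ be the supremum of $\cW(\out(\cP),\out(\cP'))$ over all pairs in the class with equal solution sets. Define
\[
h(x):=\max\big\{-\tfrac12,\ \min\{\tfrac12,\la Uw_0,x\ra\}\big\}.
\]
In the product spaces, $h$ is applied to the first component. This function is $1$-Lipschitz. By Proposition~\ref{geom}(ii) and $w_\Lambda=-w_0$, it equals $\frac12$ on $S_0$ and $-\frac12$ on $S_\Lambda$. Let $h^\pm_l:=\EE\,h(\out(\cP^\pm_l))$, with the expectation taken over $U$ and the seed. Then
\[
h_0^+\ge\tfrac38,\qquad h^+_\Lambda\le-\tfrac38 .
\]
For each value of $U$, the problems $\cP_l^+$ and $\cP_{l+1}^-$ have the same solution set. Hence $h_l^+-h_{l+1}^-\le6\omega$. Since the range of $h$ has length $1$, Lemma~\ref{same} gives $h_l^--h_l^+\le1/(2\Lambda)$. Therefore
\[
\frac34\le h_0^+-h_\Lambda^+=\sum_{l=0}^{\Lambda-1}(h_l^+-h_{l+1}^-)+\sum_{l=1}^{\Lambda}(h_l^--h_l^+)\le6\Lambda\omega+\frac12 .
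\]
So $\omega\ge1/(24\Lambda)$. As $\Lambda\le101/\rho$, some pair has outputs at distance at least $\rho/5000$. This proves the theorem for the first three classes.

Finally, Lemma~\ref{reduce} turns a method for $\cM(\kappa)$ into a method for $\cF(\sqrt\kappa/4)$, where $\sqrt\kappa/4\ge100$. The same lemma maps the resulting pair of feasibility problems to the required pair in $\cM(\kappa)$.
\end{proof}

Combining this with Section~\ref{conv} gives our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for every class in Table~\ref{tab}, every $\kappa\ge\kappa_0$ and every $N\ge1$.
\begin{enumerate}
\item For every selection rule $\pi$ and every $N$-call method, some problem $\cP$ of the class satisfies
\[
\cW\big(\out(\cP),\pi_{S^*}\big)\ge c\,\varepsilon_N .
\]
\item Some deterministic $N$-call method satisfies $\|\out(\cP)-P_{S^*}(0)\|\le C\varepsilon_N$ for every problem $\cP$ of the class.
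\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $c:=\min\{1/48,c_0/2\}$, and suppose that the error is less than $c\,\varepsilon_N$ on every problem. Since $\pi_{S^*}$ is carried by $S^*$, the hypothesis of Theorem~\ref{two} holds. By the triangle inequality, any two problems with the same solution set have outputs at distance less than $c_0\varepsilon_N$. This contradicts that theorem.

(ii) If $\varepsilon_N=1$, return $0$. Otherwise, use Proposition~\ref{upA}(ii) with $k=\lfloor N/2\rfloor$ for systems. For $\cS_1(\kappa)$ and $\cM(\kappa)$, use Proposition~\ref{upT} with the largest $s$ that $N$ calls allow. For $\cF(\kappa)$, apply Lemma~\ref{reduce} first.
\end{proof}

In particular, a method whose iterates approach a solution at a uniform rate $o(\varepsilon_N)$ cannot have a canonical limit. At the linear rate of Variant F, the limit must vary by a fixed fraction of the bound on the initial distance.

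\begin{corollary}
For every $K\ge1$ there is $c_K>0$ with the following property. Let $m\ge2$ and $\kappa\ge\kappa_0$. Suppose that, on every problem in $\cS_m(\kappa)$, a deterministic method produces after $N$ calls a point $x^N$ such that
\[
\|x^N-x^\infty\|\le K\exp\big(-N/(K\kappa^2)\big)\qquad\text{for all }N,
\]
where $x^\infty\in S^*$. Then there are two problems with the same solution set whose limits $x^\infty$ are at least $c_K$ apart.
\end{corollary}
\begin{proof}
Choose $T\ge1$, depending only on $K$, such that $Ke^{-T/K}\le\min\{1/48,\ c_0/(4\sqrt{2T})\}$. Let $N:=\lceil T\kappa^2\rceil$, so that $\varepsilon_N\ge1/\sqrt{2T}$. Theorem~\ref{two} gives two problems with the same solution set whose points $x^N$ are at least $c_0/\sqrt{2T}$ apart. Their limits are then at least $c_K:=c_0/(2\sqrt{2T})$ apart.
\end{proof}

\section{Conclusions}
Under an error bound, some solution of a system of monotone inclusions can be found with a number of calls logarithmic in $1/\varepsilon$. Any solution determined by the solution set alone takes polynomially many calls. We have determined this cost, in both $\kappa$ and $\varepsilon$, for systems, single inclusions, feasibility problems and convex minimization. For systems, Haugazeau's projection step is optimal among all methods with a canonical limit, whatever that limit may be.

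The hard operators of Section~\ref{sec-op} are firmly nonexpansive, so those lower bounds also apply to fixed point and common fixed point problems for the maps $I-A_i$. They apply as well to the larger class of continuous monotone forward operators considered in \cite{dm}.

Our bounds concern guarantees that are uniform in the dimension. The hard problems depend on $N$, and their dimension \eqref{dim} is polynomial in $N$ and $\kappa$. We have not optimized this dimension or the constant $\kappa_0$. We do not know whether the nearest point remains the cheapest canonical solution under a H\"older error bound.

\end{document}
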